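# Implicit Moment Balancing by Distance Covariance Optimal Weights with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for confounding under a continuous treatment is difficult when there are thousands of covariates. *Distance covariance optimal weights* (DCOW) are used in this regime as a model-free substitute for the true density ratio, although their theory keeps the dimension fixed. We determine what they converge to when the dimension grows. In our model, each of finitely many confounders carries a share of order $\theta$ of the covariate variance, and the other directions are high-dimensional noise. The limit is the minimum-variance nonnegative weight that balances polynomials of degree at most $k$ at every dose, where $n\theta^k\gg1\gg n\theta^{k+1}$. This convergence fails exactly at certain *resonant* sample sizes, which can be read from the covariate spectrum. We deduce a necessary and sufficient condition for convergence to the true weights, and the limiting bias of the augmented dose-response estimator. With independent standardized covariates and $\sqrt n\ll p\ll n$, DCOW reduces to mean balancing. With a Zipf spectrum led by the confounders, it recovers the true weights even when $p\gg n$.

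## 1 Introduction

Observational studies of doses and exposures usually aim at the *average dose-response function* (ADRF), the mean outcome if everyone received a given treatment level. The ADRF is identified by reweighting the data so that treatment and confounders become independent (Kennedy et al., 2017). The required weight is a density ratio, which is hard to model when there are many covariates.

Moment-balancing methods avoid this model but require the analyst to choose the moments. DCOW (Huling et al., 2024) was designed to remove that choice by minimizing a weighted distance covariance, which responds to every form of dependence.

The Weighted Spline-Expanded Network (WSENet) of Liu, Park and Chen (2026) takes DCOW into high dimensions. Its analysis invokes convergence of DCOW to the true density ratio (their Lemma 2), a statement drawn from fixed-dimensional theory. Its genomic experiments use up to 4000 covariates with 3000 or 6000 subjects, and the reported error of the full method falls as the number of covariates rises from 1000 to 4000. This raises a question that does not seem to have been asked: *what does DCOW estimate when there are that many covariates?*

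We show that the covariates make the choice of moments on the analyst's behalf. High-dimensional noise acts as a ridge penalty, and a monomial in the confounders is balanced only if its contribution to the Euclidean distance overcomes that penalty.

We make three contributions. First, we identify the limit of the unpenalized, nonnegative weights and the exact sample sizes at which convergence fails (Theorem 1). Second, we give a necessary and sufficient condition for the limit to be the true density ratio, which can hold even when the confounders are latent (Theorem 2). Third, we compute the limiting bias of the augmented spline estimator of the ADRF (Corollary 1).

## 2 Related Work

**Balancing Weights.** In fixed dimension, Huling et al. (2024) prove that DCOW induces independence asymptotically. Cheng and Chen (2026) state uniform convergence for approximate minimizers within a Sobolev class of weight functions. Hirshberg and Wager (2021) prove mean-square convergence of explicitly penalized minimax weights. Our limits are population versions of the stable weights of Zubizarreta (2015); see Ai et al. (2026) for continuous treatments. Kallus et al. (2018) recover latent confounders from many proxies by a separate matrix factorization.

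**Distance Statistics in High Dimensions.** Zhu et al. (2020) show that distance covariance can degenerate to a measure of linear dependence. Yan and Zhang (2023) relate the moments detected by kernel two-sample tests to the growth of $n$ and $p$. These papers study a statistic with fixed weights. We study its minimizer over $n$ free weights.

**Kernel Regression in High Dimensions.** The closest work concerns kernel ridge regression, which is dual to balancing with signed weights (Bruns-Smith et al., 2023). The implicit ridge, the split into low and high degrees, and the polynomial staircase come from this literature (El Karoui, 2010; Ghorbani et al., 2020, 2021), as does multiple descent (Liang et al., 2020). For power-law spectra with exponent below one, Wortsman and Loureiro (2025) treat Hermite kernels when $n$ is a noninteger power of $p$. Rizzi et al. (2026) give risk asymptotics for power laws, including the peaks at integer powers.

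DCOW has no closed form because of its nonnegativity constraint, and that constraint changes the limit. Our criterion is necessary and sufficient, assumes no parametric spectrum, and allows $p=n^{o(1)}$. It also needs no logarithmic margin around the critical sample sizes. General results on positive quadrature at random nodes use logarithmic oversampling (Neumayer et al., 2026), so we construct the required nonnegative weights directly.

## 3 Problem Setting

We observe i.i.d. triples $(\mathbf X_i,T_i,Y_i)$, $i\le n$, with $\mathbf X_i\in\mathbb R^p$ and $T_i\in[0,1]$. The dimension $p$ and the law of $\mathbf X$ depend on $n$. Confounding acts through a vector $U\in\mathbb R^d$, and the law of $(U,T,Y)$ is fixed.

**Assumption 1 (Ignorability and Positivity):** $Y=Y(T)$ and $Y(t)\perp T\mid U$. The vector $U$ is sub-Gaussian with standardized coordinates, and $T$ is not constant. The true weight
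$$w^*=\frac{d(P_U\otimes P_T)}{dP_{U,T}}$$
exists and is bounded above and away from zero.

With $\mu(U,T)=\mathbb E[Y\mid U,T]$, the ADRF is $\varphi(t)=\mathbb E\mu(U,t)=\mathbb E[w^*\mu\mid T=t]$.

**Assumption 2 (Covariate Model):** After a rotation and translation, which need not be known,
$$X_l=\sqrt{\lambda_l}\,(U_l+\tau_nN_l)\quad(l\le d),\qquad X_l=\sqrt{\lambda_l}\,N_l\quad(l>d).$$
Here $\lambda_l>0$ and $\tau_n\to0$. The $N_l$ are independent, symmetric and uniformly sub-Gaussian, have unit variance, and are independent of $(U,T,Y)$.

The confounders are observed if $\tau_n=0$ and latent otherwise. Write $R=\sum_l\lambda_l$, call $s_l=\lambda_l/R$ the *share* of direction $l$, and set $\theta=s_1$ and $\bar p=\min(p,n)$.

**Assumption 3 (High Dimensionality):** $\log p/\log\log n\to\infty$ and $1\le R=o(n^2)$. For constants $c_0,C>0$,
$$s_1\asymp\dots\asymp s_d,\qquad \theta\ge p^{-C},\qquad \sum_{l>d:\ s_l\le\bar p^{-c_0}}s_l\ge c_0 .$$

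The last condition says that a fixed fraction of the variance is spread over many small directions. The condition on $R$ holds for standardized covariates when $p=o(n^2)$.

## 4 Methodology

We recall DCOW, describe its possible limits, and introduce the two features of a design that decide among them.

### 4.1 Distance Covariance Optimal Weights

Let $(C_{ij})$ and $(D_{ij})$ be the doubly centered versions of the matrices $(|\mathbf X_i-\mathbf X_j|)$ and $(|T_i-T_j|)$. The weights $\hat w$ minimize
$$\mathcal D(w)=\frac1{n^2}\sum_{i,j}w_iw_jC_{ij}D_{ij}-\frac1{n^2}\sum_{i,j}(w_i-1)(w_j-1)\big(|\mathbf X_i-\mathbf X_j|+|T_i-T_j|\big)$$
over $\mathcal W_n=\{w\ge0:\sum_iw_i=n\}$. This is the objective used in WSENet: a weighted distance covariance plus two energy distances.

Write $P_n$ for sample averages and $\|f\|_n^2=P_nf^2$. For $a\in L^2(P_{U,T})$, we write $\hat w\to a$ if
$$\|\hat w-a\|_n^2=\frac1n\sum_i\{\hat w_i-a(U_i,T_i)\}^2\to0\quad\text{in probability}.$$

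### 4.2 Moment-Balancing Weights

For $k\in\{0,1,\dots,\infty\}$, let $\mathcal M_k$ be the set of nonnegative $a\in L^2(P_{U,T})$ such that
$$\mathbb E[a\,q(U)\mid T]=\mathbb Eq(U)\quad\text{for every polynomial $q$ of degree at most }k.$$
Let $w_k$ minimize $\mathbb Ea^2$ over $\mathcal M_k$. Then $w_0=1$ and $w_\infty=w^*$. For finite $k$, $w_k(\cdot,t)$ is the positive part of a polynomial of degree at most $k$ (Lemma 2 in the supplementary material).

### 4.3 Order and Resonance

The design has **order** $k<\infty$ if $n\theta^k\to\infty$ and $n\theta^{k+1}\to0$. It has order $\infty$ if $\theta=n^{-o(1)}$.

A sequence $q\to\infty$ is a **bulk size** if, for some constants $c,C>0$, at least $q$ of the shares lie in $[c/q,C/q]$. The design is **resonant** if, along some subsequence,
$$n\asymp q_1q_2\cdots q_j$$
for a fixed $j\ge1$ and bulk sizes $q_1,\dots,q_j$ of that subsequence, with repetitions allowed. For a flat spectrum this means $n\asymp p^j$.

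### 4.4 Theoretical Properties of the Weights

**Theorem 1:** *Suppose Assumptions 1–3 hold and the design has order $k\le\infty$.*

1. *If the design is not resonant, then $\hat w\to w_k$.*
2. *If it is resonant, there is no $a\in L^2(P_{U,T})$ with $\hat w\to a$.*
3. *In both cases $\|\hat w\|_n=O_p(1)$. Moreover, $P_n[\hat w\,q(U)g(T)]\to\mathbb Eq(U)\,\mathbb Eg(T)$ in probability for every bounded $g$ and every polynomial $q$ of degree at most $k$.*

The next result does not assume that the design has an order.

**Theorem 2:** *Suppose Assumptions 1–3 hold and $w^*\ne w_k$ for every finite $k$. Then*
$$\hat w\to w^*\iff\theta=n^{-o(1)}\text{ and the design is not resonant}.$$
*Resonance rules out $\hat w\to w^*$ even without the condition $w^*\ne w_k$, for example in a randomized study.*

To estimate the ADRF, let $\hat\mu$ be a uniformly bounded outcome model with a bounded limit $\bar\mu$. By this we mean that the averages of $\{\hat\mu(\mathbf X_j,T_i)-\bar\mu(U_j,T_i)\}^2$ over $i=j$, and over all pairs, tend to zero in probability. Let $\hat\varphi$ be the least-squares fit of the pseudo-outcomes of Kennedy et al. (2017),
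$$\hat w_i\{Y_i-\hat\mu(\mathbf X_i,T_i)\}+\frac1n\sum_j\hat\mu(\mathbf X_j,T_i),$$
on B-splines in $T_i$ of fixed degree with $K_n$ equally spaced knots. We take $K_n\to\infty$ and $K_n=o(n)$.

**Corollary 1:** *In case 1 of Theorem 1, if $Y$ is bounded, then $\|\hat\varphi-\varphi-b_k\|_n\to0$ in probability, where*
$$b_k(t)=\mathbb E\big[(w_k-w^*)(\mu-\bar\mu)\mid T=t\big].$$

Thus DCOW corrects outcome-model errors that are polynomials of degree at most $k$ in the confounders. It corrects all errors only if $w_k=w^*$. All proofs are in the supplementary material.

## 5 Examples

**Designs.** Table 1 applies the theorems to four spectra, with $p=o(n^2)$ and $\log p/\log\log n\to\infty$. The factor model is $\mathbf X=\Lambda U+N$ with $\Lambda^\top\Lambda=pI_d$ and standard Gaussian $N$. In the last two rows the confounders are the leading directions.

*Table 1: Limits of DCOW.*

| Covariates | Order of $\theta$ | Resonances | Limit away from resonance |
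|---|---|---|---|
| Flat, $\lambda_l=1$ | $1/p$ | $n\asymp p^j$ | $w_k$ if $p^k\ll n\ll p^{k+1}$; $w^*$ if $p=n^{o(1)}$ |
| Latent factors | $1$ | $n\asymp p^j$ | $w^*$ |
| $\lambda_l=l^{-\gamma}$, $0<\gamma<1$ | $p^{\gamma-1}$ | $n\asymp p^j$ | $w_k$ if $p^{(1-\gamma)k}\ll n\ll p^{(1-\gamma)(k+1)}$ |
| Zipf, $\lambda_l=1/l$ | $1/\log p$ | none | $w^*$ |

In the first three rows every bulk size is of order $p$. The Zipf spectrum has no bulk, because any group of comparable shares has total $O(1/\log p)$.

**Results.** The dimension alone does not determine the limit. When $n\ll p\ll n^2$, DCOW makes no adjustment under a flat spectrum. In the factor model with the same $n$ and $p$, it recovers the true weight of a confounder that it never observes.

The bias can also survive when $p\ll n$. Let $U$ be uniform on $[-\sqrt3,\sqrt3]$, let $T$ have conditional density $1+(2t-1)(U^2-1)/4$, and let $Y=U^2$, so that $\varphi\equiv1$. Since $\mathbb E[U\mid T]=0$, we have $w_1=1$. With a flat spectrum, $\sqrt n\ll p\ll n$ and $\hat\mu=0$, the estimate converges to the unadjusted curve $1+(2t-1)/5$.

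## 6 Conclusion

With high-dimensional covariates, DCOW is a moment-balancing method whose order is set by the confounders' share of the variance. In general it recovers the true weights exactly when that share is $n^{-o(1)}$ and the sample size is not resonant.

Our analysis has several limitations. The number of confounders is fixed, and the noise directions are independent and symmetric. Convergence is in mean square, without a rate, and we report no simulations. We do not identify the limit at the boundaries $n\theta^k\asymp1$, or the distribution of the fluctuations that persist at resonance.

# Supplementary Material

Section A writes the objective as a squared norm. Section B splits its coordinates into a low part, which small changes in the weights can cancel, and a high part, which acts as a ridge penalty. Section C proves matching bounds on the minimum, and Section D deduces the theorems.

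## A Independence Weights Details

**Definitions**

Let $Z=(U,N,T)$ and $x=\mathbf X/\sqrt R$, in the coordinates of Assumption 2. All moments of $|x|$ are bounded in $n$. The symbol $P$ integrates over a fresh copy of $Z$ with the sample held fixed, and $\mathbb E$ integrates over everything. We write $x'$ for an independent copy of $x$. Constants $c,C>0$ do not depend on $n$, and inequalities are asserted for large $n$.

Put $m=\log n/\log\bar p\ge1$ and $\mathcal S_0=\{l>d:s_l\le\bar p^{-c_0}\}$, and let $\tilde x=(x_l)_{l\in\mathcal S_0}$. Bernstein's inequality gives
$$|\tilde x|^2,\ |\tilde x'|^2\ge c_0/2,\qquad|\tilde x\cdot\tilde x'|\le\bar p^{-c_0/3}\tag{1}$$
outside an event of probability at most $C\exp(-c\bar p^{c_0/3})$. This is smaller than every power of $1/n$.

We use Schoenberg's (1938) representation of distance as a mixture of Gaussian kernels. Let $\nu(du)=(2\pi)^{-1/2}u^{-3/2}du$, so that $\int(1-e^{-ur^2/2})\,\nu(du)=r$. Give $\Omega=(0,\infty)\times\mathbb N_0^p$ the product of $\nu$ and counting measure, and define $\Phi(x)\in L^2(\Omega)$ by
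$$\Phi(x)(u,\alpha)=e^{-u|x|^2/2}\,\frac{u^{|\alpha|/2}x^\alpha}{\sqrt{\alpha!}}-1\{\alpha=0\}.$$
Summing the exponential series gives $\|\Phi(x)-\Phi(x')\|^2=2|x-x'|$, and $\Phi(0)=0$.

For $A\subset\Omega$, let $\Phi_A=1_A\Phi$, and call $\mathfrak m(A)=P\|\Phi_A\|^2$ the *mass* of $A$. The total mass is bounded. If $A$ avoids $\alpha=0$, then
$$\|\Phi_A(x)\|^2=\int\Pr\{(u,\alpha(u))\in A\mid x\}\,\nu(du),\tag{2}$$
where, given $x$, the $\alpha_l(u)$ are independent Poisson processes with rates $x_l^2$.

For the treatment, let $\Psi(t)=\sqrt2\,1_{[0,t]}\in L^2[0,1]$ and
$$\psi=(1,\Psi-P\Psi),\qquad\psi_0=P\psi=(1,0),\qquad\kappa(T)=\|\psi\|^2\in[1,3].$$
With $\eta=R^{-1/4}$, define
$$F=(\eta,\Phi-P\Phi)\otimes\psi,\qquad r(w)=\Big(\eta P_n[(w-1)\psi],\ P_n\big[(\Phi-P\Phi)\otimes(w\psi-\psi_0)\big]\Big).$$
Note that $\|F\|^2\le C(1+|x|)$ and $\eta\sqrt n\to\infty$. For $a(U,T)$ with mean one, put
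$$y_a=a\psi-\psi_0,\qquad Q(a)=P\|y_a\|^2=P[\kappa a^2]-1.$$

**Lemma 1.** *If $v\ge0$ is a random vector with $\|r(v)\|=O_p(n^{-1/2})$, then $\|r(\hat w)\|\le(1+o_p(1))\|r(v)\|+O_p(1/n)$.*

*Proof.* Double centering gives $C_{ij}=-\sqrt R\,\langle\Phi_i-P_n\Phi,\Phi_j-P_n\Phi\rangle$, and $-D_{ij}$ is the corresponding inner product for $\Psi$. Let $\hat\psi=(1,\Psi-P_n\Psi)$. For $w\in\mathcal W_n$,
$$R^{-1/2}\mathcal D(w)=\eta^2\|P_n[(w-1)\psi]\|^2+\|P_n[w(\Phi-P_n\Phi)\otimes\hat\psi]\|^2.$$
The vector $\hat\psi$ is the image of $\psi$ under a linear map within $O_p(n^{-1/2})$ of the identity. After replacing $\hat\psi$ by $\psi$, the last vector differs from the second component of $r(w)$ by $(P_n\Phi-P\Phi)\otimes(P_n[w\psi]-\psi_0)$. This has norm at most $O_p(n^{-1/2})\{\|r(w)\|/\eta+O_p(n^{-1/2})\}$. Hence, uniformly on $\mathcal W_n$,
$$R^{-1/4}\sqrt{\mathcal D(w)}=(1+o_p(1))\|r(w)\|+O_p(1/n).$$

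Write $P_nv=1+\epsilon$. The first scalar coordinate of $r(v)$ is $\eta\epsilon$, so $|\epsilon|\le\|r(v)\|/\eta=o_p(1)$. Since $r$ is affine,
$$(1+\epsilon)\,r\big(v/(1+\epsilon)\big)=r(v)+\epsilon r(0).$$
Now $r(0)=-(\eta\psi_0,0)+O_p(n^{-1/2})$. So the right side is $r(v)$ with its first coordinate deleted, up to $o_p(\|r(v)\|)$. Comparing $\hat w$ with $v/(1+\epsilon)\in\mathcal W_n$ proves the claim. ∎

Call $a$ *regular* if it is bounded above and away from zero.

**Lemma 2.** *We have $\mathcal M_\infty=\{w^*\}$. For finite $k$:*

*(a) $w_k=(q_T(U))_+$, where $q_t$ is a polynomial of degree at most $k$ with bounded measurable coefficients.*

*(b) $Q(a)\ge Q(w_k)+P(a-w_k)^2$ for $a\in\mathcal M_k$.*

*(c) $w_k$ is an $L^2$ limit of regular elements of $\mathcal M_k$.*

*(d) $\|P[(a-w^*)F]\|^2\le C_a(\theta^{k+1}+n^{-3})$ for regular $a\in\mathcal M_k$.*

*Proof.* Polynomials are dense in $L^2(P_{U,T})$ because this law has exponential moments. This gives the first claim.

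For (a), maximize $2\mathbb Eq(U)-\mathbb E[q_+(U)^2\mid T=t]$ over polynomials of degree at most $k$, viewed in $L^2(P_U)$. Where the objective is nonnegative, positivity gives $c\|q_+\|_2^2\le\|q_+\|_1-\|q_-\|_1$. This bounds $q$ uniformly in $t$, so a bounded measurable choice of maximizers $q_t$ exists. The first-order condition says that $\bar w=(q_T(U))_+$ lies in $\mathcal M_k$. For $a\in\mathcal M_k$ and bounded $g(T)\ge0$,
$$P[g\bar w(a-\bar w)]\ge P[g\,q_T(U)(a-\bar w)]=0.$$
Taking $g=1$ shows that $\bar w=w_k$. Taking $g=\kappa$ gives (b).

For (c), take a basis $f_i$ of these polynomials and bounded functions $g_i(U)$ with $\mathbb E[g_if_j]=1\{i=j\}$. Put $\delta_i(T)=\mathbb E[(w_k-A)_+f_i\mid T]$, which tends to zero uniformly as $A\to\infty$. The function
$$(1-\epsilon)\Big(\min(w_k,A)+w^*\sum_i\delta_ig_i\Big)+\epsilon w^*$$
is regular and lies in $\mathcal M_k$ for large $A$. Let $A\to\infty$ and then $\epsilon\to0$.

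For (d), the terms of $F$ that do not depend on $x$ drop out, since $\mathbb E[a-w^*\mid T]=0$. With $\vartheta\sim N(0,I_p)$, the squared norm is
$$\int\mathbb E_\vartheta\big\|P[(a-w^*)\psi\,e^{i\sqrt u\,\vartheta\cdot x}]\big\|^2\,\nu(du).$$
The characteristic functions of the noise factor out. Those for $\mathcal S_0$ contribute $\mathbb Ee^{-u|\tilde x-\tilde x'|^2/2}\le e^{-cu}+n^{-3}$ by (1), and the others have modulus at most one. In the remaining factor, the Taylor terms of degree at most $k$ in $U$ vanish. That factor is therefore at most $C_a\min\{1,(u\theta)^{k+1}\}$. Integrating proves (d). ∎

## B Details of the Implicit Penalty

For $H\subset\Omega$, put $\sigma(H)=\sup_{\|h\|\le1}P\langle h,\Phi_H\rangle^2$.

**Lemma 3.** *Let $\omega_n\to\infty$. Every subsequence has a further subsequence along which the following holds. There are integers $M\le\log n$ with $M/m\to\infty$, numbers $\rho\asymp m^{-1/2}$, a set $\mathcal L\ni0$ of multi-indices, and a set $H$ disjoint from $L=(0,\infty)\times\mathcal L$. With $\sigma=\sigma(H)$, they satisfy:*

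*(a) $|\mathcal L|(\sigma+1/n)\le M^{-20}$.*

*(b) $\mathfrak m(\Omega\setminus(L\cup H))=o(\rho)$.*

*(c) For $f\in L^2(P_{U,T})$, $\|P[f\Phi_H]\|^2\le n^{-3}Pf^2$. For each fixed such $f$, $P[f^2(\|\Phi_H\|^2/\rho-1)^2]\to0$.*

*(d) With probability tending to one, the matrix $K_{ij}=\langle\Phi_H(x_i),\Phi_H(x_j)\rangle$ satisfies $K\succeq c\rho I$.*

*(e) $n\sigma/\rho\le\omega_n$. If the design is not resonant, then $n\sigma/\rho\to0$.*

*Proof.* We may assume that $m$ is bounded or tends to infinity. Step 4 will choose $M$ and levels $h_\pm$ such that
$$h:=6M\log M=o(\log n),\qquad\tfrac12\log n\le h_-\le\log n-h,\qquad h_+\ge h_-+h.$$

**Step 1: The sets.** Let $\mathcal S=\{l>d:s_l\le M^{-4}\}$, which contains $\mathcal S_0$. Put $\ell(\alpha)=\sum_{l>d}\alpha_l\log(1/s_l)$. For a large constant $C_0$, define
$$\begin{aligned}
G&=\{(u,\alpha):u\le M,\ |\alpha|\le M,\ \alpha_l\le1\text{ for all }l\in\mathcal S\},\\
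\mathcal L&=\{\alpha:|\alpha|\le M,\ \ell(\alpha)\le h_-\},\\
H_0&=\Big\{(u,\alpha):\sum_{l\in\mathcal S_0}\alpha_l\ge C_0m\Big\},\qquad H_1=(G\cap\{\ell\ge h_+\})\setminus H_0,
\end{aligned}$$
and let $H=H_0\cup H_1$. On $H_0$ we have $\ell\ge C_0c_0\log n$, so $H$ is disjoint from $L$.

For $u\le M$, the probability that $(u,\alpha(u))\notin G$ is at most $Cu/M+Cu^2M^{-4}$. Also $\nu(M,\infty)\le CM^{-1/2}$. By (2),
$$\mathfrak m(G^c\cap\{\alpha\ne0\})\le CM^{-1/2}.\tag{3}$$

**Step 2: The set $H_0$.** Let $k_0(x,x')=\langle\Phi_{H_0}(x),\Phi_{H_0}(x')\rangle$ and $A=(|\tilde x|^2+|\tilde x'|^2)/2$. Summing over the coordinates outside $\mathcal S_0$ gives a Gaussian kernel, which is at most one and equals one on the diagonal. The coordinates in $\mathcal S_0$ give $e^{-uA}\sum_{j\ge C_0m}(u\,\tilde x\cdot\tilde x')^j/j!$. Since $\int e^{-uA}u^j\,\nu(du)/j!\asymp j^{-3/2}A^{1/2-j}$,
$$k_0(x,x)\asymp|\tilde x|\,m^{-1/2},\qquad|k_0(x,x')|\le C\sqrt A\,\big(|\tilde x\cdot\tilde x'|/A\big)^{C_0m}.$$

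By (1) and $\bar p^{\,m}=n$, we get $\mathbb Ek_0(x,x')^2\le n^{-6}$ for large $C_0$. This expectation is the squared Hilbert–Schmidt norm of the second-moment operator of $\Phi_{H_0}$, so $\sigma(H_0)\le n^{-3}$. The off-diagonal part of the Gram matrix of $k_0$ has Frobenius norm $O_p(n^{-2})$. Hence $K\succeq cm^{-1/2}I$ with probability tending to one.

**Step 3: The sets $H_1$ and $\mathcal L$.** Split $G$ into blocks according to $J=\{l\in\mathcal S:\alpha_l=1\}$, and write $s^J=\prod_{l\in J}s_l$. On block $J$,
$$0\le\ell-\log(1/s^J)\le4M\log M.$$
If $J\ne\emptyset$, the block has mass at most
$$\int_0^Mu^{|J|}s^J\,\nu(du)\le M^Ms^J.\tag{4}$$

By sign symmetry, different blocks are uncorrelated, and blocks with $J\ne\emptyset$ have mean zero given $(U,T)$. Blocks meeting $H_1$ have $J\ne\emptyset$ and $s^J\le M^{4M}e^{-h_+}$. With Step 2, this proves the first part of (c), and
$$\sigma\le n^{-3}+M^{5M}e^{-h_+}.\tag{5}$$
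Since $\sum_{|\alpha|=j}s^\alpha\le1$ for every $j$, we have $|\mathcal L|\le(M+1)^{d+1}e^{h_-}$. Thus $|\mathcal L|(\sigma+1/n)\le3(M+1)^{d+1}M^{-M}$, which gives (a).

**Step 4: The window.** We arrange that $\mathfrak m\{h_-<\ell<h_+\}=o(m^{-1/2})$.

*Case $m\to\infty$.* Here $\bar p=p$ and $m\log m=o(\log n)$. Choose $M$ with $M/m\to\infty$ and $h=o(\log n)$, and put $h_\pm=\log n\pm h$. The entropy bound gives $\mathbb E\ell(\alpha(u))\le u\log p$, so
$$\Pr\{\ell(\alpha(u))>h_-\}\le2u/m.\tag{6}$$
The range $u\le\epsilon m$ therefore contributes at most $C\sqrt{\epsilon/m}$ to the window.

Given $x$, the process $\ell(\alpha(u))$ is nondecreasing and makes jumps of size at least $c_0\log p$ at rate at least $|\tilde x|^2$. When $|\tilde x|^2\ge c_0/2$, its expected time in the window is $O(1+h/\log p)=o(m)$. So the range $u>\epsilon m$ contributes $o(m^{-1/2})$. Now let $\epsilon\to0$.

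*Case $m$ bounded, design not resonant.* We claim that $\mathfrak m\{|\ell-\log n|\le A\}\to0$ for every fixed $A$. We can then let $M\to\infty$ slowly and again take $h_\pm=\log n\pm h$.

Suppose the claim fails. Let $V_1,V_2,\dots$ be i.i.d., equal to $\log(1/s_l)$ with probability $s_l$. Apply (3) and (4) with a large fixed $M$. They give fixed $j$ and $A'$ such that, along a subsequence,
$$\Pr\{|V_1+\dots+V_j-\log n|\le A'\}\ge c.$$
Call an integer interval $[i,i+1)$ light if $V_1$ falls in it with probability less than $\epsilon$. By conditioning on the other summands, the part of this event on which some summand lies in a light interval has probability at most $j(2A'+2)\epsilon$.

For small $\epsilon$ there are therefore $j$ intervals that are not light and whose left endpoints sum to $\log n+O(1)$. Such an interval $[i,i+1)$ corresponds to order $e^i$ directions, each with share of order $e^{-i}$. Pass to a subsequence and discard the endpoints that stay bounded. The remaining ones exhibit a resonance, which is a contradiction.

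In both cases so far, (5) gives $n\sigma\le n^{-2}+M^{-M}=o(m^{-1/2})$.

*Case $m$ bounded, design resonant.* The $M$ windows $(\log n-(i+1)h,\ \log n-ih)$, $1\le i\le M$, are disjoint, so one of them has mass at most $C/M$. Take it as $(h_-,h_+)$. By (5), $n\sigma\le1+M^{5M}e^{Mh}$, which is $o(\omega_n)$ if $M\to\infty$ slowly enough.

**Step 5: The diagonal.** Let $H'=\{\sum_{l\in\mathcal S}\alpha_l\log(1/s_l)>h_-\}$ and $\rho=\mathfrak m(H')$. Then $H\subset H'\subset L^c$. Step 2 gives $\rho\ge cm^{-1/2}$. The reverse bound follows from (6) if $m\to\infty$, and from the bounded total mass otherwise. Together with (3) and the previous steps, this proves (b), (d) and (e).

The probability in (2) for $H'$ depends only on $(x_l)_{l\in\mathcal S}$. Resampling $x_l$ changes it by at most $u|x_l^2-x_l'^2|$. By the Efron–Stein inequality, its variance is at most $Cu^2\sum_{l\in\mathcal S}s_l^2\le Cu^2M^{-4}$. Hence $\|\Phi_{H'}\|^2$ has standard deviation at most
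$$C\int\min(1,uM^{-2})\,\nu(du)=O(1/M)=o(\rho).$$

So $\|\Phi_{H'}\|^2/\rho\to1$ in $L^2$, and (b) gives $\|\Phi_H\|^2/\rho\to1$ in probability. Finally, $\|\Phi_H\|\le\|\Phi_{H'}\|$, and the latter is independent of $(U,T)$. This supplies the uniform integrability needed for the second part of (c). ∎

## C Bounds on the Objective

We work along a subsequence given by Lemma 3. Define $r_H(w)=P_n[\Phi_H\otimes(w\psi-\psi_0)]$. By Lemma 3(c),
$$\|r_H(w)\|\le\|r(w)\|+3n^{-3/2}\qquad(w\in\mathcal W_n).\tag{7}$$

**Lemma 4.** *Fix $a\in L^2(P_{U,T})$ with mean one. Then $(n/\rho)\|r_H(a)\|^2\to Q(a)$ in probability, and its expectation has the same limit. Uniformly over $w\in\mathcal W_n$, with probability tending to one,*
$$\frac n\rho\|r_H(w)\|^2\ge Q(a)+2P_n[\kappa a(w-a)]+c\|w-a\|_n^2-\gamma_n\|w-a\|_n-o_p(1),$$
*where $\gamma_n=o_p(1)+O_p(\sqrt{n\sigma/\rho})$.*

*Proof.* Let $f_i=\Phi_H(x_i)\otimes y_a(Z_i)$. Lemma 3(c) gives $\|\mathbb Ef_i\|^2\le Cn^{-3}$ and $P_n\|f\|^2/\rho\to Q(a)$ in $L^1$. This proves convergence of the expectation.

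For bounded $a$, we have $\mathbb E\langle f_1,f_2\rangle^2\le C\,\mathbb EK_{12}^2\le C\sigma\rho$. So $n^{-1}\sum_{i\ne j}\langle f_i,f_j\rangle$ has second moment $O(\sigma\rho+n^{-2})=o(\rho^2)$, which proves convergence in probability. General $a$ follows by truncation, because
$$\limsup_n\frac n\rho\,\mathbb E\|r_H(a)-r_H(\tilde a)\|^2\le3P(a-\tilde a)^2.$$

Next put $\Delta=w-a$ and expand:
$$n\|r_H(w)\|^2=n\|r_H(a)\|^2+\frac2n\sum_i\Delta_i\{K_{ii}(\kappa_ia_i-1)+G_i\}+n\|P_n[\Delta\,\Phi_H\otimes\psi]\|^2,$$
where $G_i=\langle\Phi_H(x_i)\otimes\psi_i,\sum_{j\ne i}f_j\rangle$. Conditioning on the other observations gives
$$\mathbb EG_i^2\le3\sigma\,\mathbb E\Big\|\sum_{j\ne i}f_j\Big\|^2\le Cn\sigma\rho.$$
By Lemma 3(c), replacing $K_{ii}$ by $\rho$ costs $o_p(\rho)\|\Delta\|_n$. Also $P_n\Delta=o_p(1)$. The last term of the expansion is at least $c\rho\|\Delta\|_n^2$ by Lemma 3(d). The Cauchy–Schwarz inequality completes the proof. ∎

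For the upper bound we must correct imbalance without making any weight negative. The next lemma replaces a linear correction by a bounded one.

**Lemma 5.** *Let $e_l,\zeta_l$, $l\le D$, be functions of $Z$ with $P\zeta_l=0$. Suppose that for all $z\in\mathbb R^D$,*
$$P\Big(\sum_lz_le_l\Big)^2\le|z|^2,\qquad P\Big(\sum_lz_l\zeta_l\Big)^2\le t^2|z|^2.$$
*Suppose also that $\sum_l\zeta_l^2\le t^2\Gamma$ pointwise with $\Gamma\le n$, and that every $e_l$ vanishes where $\|F\|>B$. For $\mathcal I\subset\{1,\dots,n\}$, define the random functions*
$$g=\frac1n\sum_{i\in\mathcal I}\sum_l\zeta_l(Z_i)e_l,\qquad b(\cdot)=\sin g(\cdot)-\mathbb E\sin g(\cdot).$$
*Then $|b|\le2$, $\mathbb EPb^2\le t^2$, and $n\,\mathbb E\|P[(b-g)F]\|^2\le3B^2t^4\Gamma/n$.*

*Proof.* Put $g_i=\sum_l\zeta_l(Z_i)e_l$ and $g^{(i)}=g-g_i/n$. The $g_i$ are independent and centered, with $Pg_i^2\le t^2\Gamma$. So $\mathbb EPg^2$ and $\mathbb EP(g^{(i)})^2$ are at most $t^2\Gamma/n$. This gives the bound on $\mathbb EPb^2$.

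Let $f(z)=z-\sin z$, so that $|f'(z)|\le|z|$, $|f''|\le1$, and $g-b=f(g)-\mathbb Ef(g)$. The Efron–Stein inequality gives
$$\mathbb E\|P[(b-g)F]\|^2\le\sum_{i\in\mathcal I}\mathbb E\big\|P[\{f(g)-f(g^{(i)})\}F]\big\|^2.$$
Expand $f$ at $g^{(i)}$. The linear term is $n^{-1}\sum_l\zeta_l(Z_i)P[e_lf'(g^{(i)})F]$. By independence and the two displayed hypotheses, its mean square is at most
$$\frac{t^2}{n^2}\,\mathbb EP\big[f'(g^{(i)})^2\|F\|^2\big]\le\frac{B^2t^4\Gamma}{n^3}.$$
The remainder has norm at most $BPg_i^2/(2n^2)\le Bt^2\Gamma/(2n^2)$. Summing over $i$ and using $\Gamma\le n$ proves the claim. ∎

Call $k$ *admissible* if $k=\infty$ or $n\theta^{k+1}\to0$. In the second case, $\theta\ge p^{-C}$ forces $m$ to be bounded. Fix a regular $a\in\mathcal M_k$ with $k$ admissible. Lemma 2 then gives $\|P[(a-w^*)F]\|^2=o(\rho/n)$.

Let $\mathcal Af$ be the centered version of
$$af-\mathbb E[w^*f\mid U,N]-\mathbb E[w^*f\mid T].$$
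This operator is bounded on $L^2$ and $L^4$, also for Hilbert-valued $f$. Under the weight $w^*$, the variables $(U,N)$ and $T$ are independent with their original marginals. Substituting $F$ therefore gives
$$r(a)=P_n\mathcal AF+P[(a-w^*)F].\tag{8}$$
Put $F_L=(\eta,\Phi_L-P\Phi_L)\otimes\psi$ and $\xi=\mathcal A(F-F_L)$. Write $W\approx\widetilde W$ if $\mathbb E\|W-\widetilde W\|^2=o(\rho/n)$.

**Lemma 6.** *There are weights $v_i\ge a_i/2$ with $r(v)\approx P_n\xi\approx r_H(a)$.*

*Proof.* The vector $\xi$ is the centered version of $(\Phi_{L^c}-P\Phi_{L^c})\otimes y_a$. So the second relation follows from Lemma 3(b) and (c).

**A finite-dimensional approximation.** In $F_L$, round $|x|$ and $T$ down to multiples of $1/M$, keeping the direction of $x$, and multiply by $1\{|x|\le M\}$. The mean squared error is $O(1/M)=o(\rho)$. On each of $O(M^3)$ cells, the result is a polynomial in $x/|x|$ with exponents in $\mathcal L$ and vector coefficients.

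Let $e_1,\dots,e_D$ be an orthonormal basis in $L^2(P)$ for these cellwise monomials, and let $\Pi$ be the projection onto their span. Then $D\le CM^3|\mathcal L|$. The $H$-component of $\Pi F$ has mean square at most $3D\sigma=o(\rho)$. With Lemma 3(b), this gives
$$P\|\Pi F-F_L\|^2=o(\rho).$$

By Markov's inequality, the event $E=\{\sum_l(\mathcal Ae_l)^2\le M^2D\}$ has probability $1-O(M^{-2})$. Let $\zeta_l^0$ be the centered version of $1_E\mathcal Ae_l$. Then $\sum_l\zeta_l^0P[e_lF]$ is the centered version of $1_E\mathcal A\Pi F$. Since $\mathcal AF_L$ has bounded fourth moment,
$$P\Big\|\sum_l\zeta_l^0P[e_lF]-\mathcal AF_L\Big\|^2=o(\rho)+O(1/M)=o(\rho).\tag{9}$$

**The correction.** Reserve $\delta n=\lceil n/M\rceil$ observations, and let $\mathcal I$ contain the others. Put $\epsilon=\frac14\inf a$. Apply Lemma 5 with
$$\zeta_l=\zeta_l^0/(\epsilon\delta),\qquad t=CM,\qquad\Gamma=M^2D,\qquad B^2=CM.$$
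Its error bound is $O(M^{10}|\mathcal L|/n)=o(\rho)$.

Set $v_i=a_i-\epsilon b(Z_i)1\{i\notin\mathcal I\}\ge a_i/2$. The reserved observations are independent of $b$, and $\delta=o(\rho)$. Therefore
$$r(a)-r(v)=\frac\epsilon n\sum_{i\notin\mathcal I}b(Z_i)F(Z_i)\approx\epsilon\delta P[bF]\approx\epsilon\delta P[gF]\approx P_n\mathcal AF_L.$$
The last step uses (9) and $\delta=o(\rho)$. Subtracting from (8) completes the proof. ∎

At resonance, order $n$ features each have mass of order $1/n$. Correcting a small fraction of their imbalance strictly lowers the objective.

**Lemma 7.** *Suppose $n\asymp q_1\cdots q_j$ for bulk sizes $q_i$ along the subsequence, and $Pa^2\le P(w^*)^2+1$. There are weights $\tilde v\ge0$ and a constant $c_1>0$, independent of $a$, such that*
$$\frac n\rho\,\mathbb E\|r(\tilde v)\|^2\le Q(a)-c_1+o(1).$$

*Proof.* Since $n\le Cp^j$, we have $\rho\asymp1$. Constants in this proof do not depend on $a$.

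**Choosing the features.** Taking distinct indices $l>d$, one from each bulk, gives at least $cn$ sets $J$ with $|J|=j$ and $s^J\ge c/n$. Discard the $o(n)$ sets that equal $\{l>d:\alpha_l\text{ odd}\}$ for some $\alpha\in\mathcal L$. Keep $D$ of the others, with $cn\le D\le n$.

Since $T$ is not constant, $P\kappa>1$. By continuity, there are $\epsilon\in(0,1]$ and an interval $\mathcal T$ of positive probability such that $\langle\psi(t_1),\psi(t_2)\rangle\ge1+2\epsilon$ on $\mathcal T^2$. Let
$$E_0=\{T\in\mathcal T,\ a\ge1/(1+\epsilon)\},\qquad E=E_0\cap\{|x|\le A\}.$$
Since $\mathbb E[a\mid T]=1$, the Cauchy–Schwarz inequality gives $\Pr(E_0)\ge c$. For a large constant $A$,
$$P\Big[1_E\prod_{l\in J}|N_l|\Big]\ge\Pr(E_0)\prod_{l\in J}\mathbb E|N_l|-\Pr(|x|>A)^{1/2}\ge c.$$

Put $\chi_J=\prod_{l\in J}\operatorname{sign}(x_l)$ and $e_J=1_E\chi_J$. By sign symmetry, the $e_J$ are centered and orthogonal, with norm at most one.

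In $P[e_J\xi]$ and $P[e_JF]$, only multi-indices whose odd coordinates above $d$ are exactly $J$ survive, and none of these lies in $\mathcal L$. Summing the product of the features at $x$ and $x'$ over them, and multiplying by $\chi_J(x)\chi_J(x')$, gives
$$e^{-u(|x|^2+|x'|^2)/2}\prod_{l\le d}e^{ux_lx_l'}\prod_{l\in J}\sinh(u|x_lx_l'|)\prod_{l>d,\ l\notin J}\cosh(ux_lx_l').$$
This is nonnegative. For $Z,Z'\in E$ and $u\in[1,2]$, it is at least $c\prod_{l\in J}|x_lx_l'|$. For such $Z,Z'$ we also have $\langle y_a(Z),\psi(T')\rangle\ge\epsilon/2$. Hence
$$\sum_J\langle P[e_J\xi],P[e_JF]\rangle\ge c\sum_Js^J\ge c.\tag{10}$$

**The perturbation.** Apply Lemma 5 with $\zeta_J=te_J$, $0<t\le1$, $\Gamma=n$, and $\mathcal I$ the first half of the sample. With $v$ from Lemma 6, put
$$\tilde v_i=v_i-\tfrac18b(Z_i)1\{i\notin\mathcal I\},\qquad S=\frac1n\sum_{i\notin\mathcal I}b(Z_i)F(Z_i).$$
These weights are nonnegative, since $b$ vanishes outside $E$ and $v_i\ge1/4$ on $E$. Also $r(\tilde v)\approx P_n\xi-S/8$.

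Lemma 5 and the bound $n\mathbb E\|P[gF]\|^2\le t^2P\|F\|^2$ give $n\mathbb E\|S\|^2\le Ct^2$. Since $b$ has mean zero at every fixed point, the terms of $P_n\xi$ outside $\mathcal I$ are uncorrelated with $S$. Moreover $P\|\xi\|^2=\rho Q(a)+o(1)\le C$. By Lemma 5 and (10),
$$n\,\mathbb E\langle P_n\xi,S\rangle=\frac{n-|\mathcal I|}n\,\mathbb E\Big\langle\sum_{i\in\mathcal I}\xi_i,\ P[gF]\Big\rangle+O(t^2)\ge ct-Ct^2.$$
Thus $n\mathbb E\|r(\tilde v)\|^2\le\rho Q(a)-ct+Ct^2+o(1)$. Choose a small fixed $t$. ∎

## D Proofs of the Main Results

Convergence in probability and tightness can be checked along sub-subsequences, so we may use Lemma 3 throughout.

**Proof of Theorem 1, part 3.** The value $k=\infty$ is always admissible. Lemmas 1, 4 and 6 with $a=w^*$ give $\|r(\hat w)\|^2=O_p(\rho/n)$. By (7) and Lemma 3(d),
$$\|\hat w-1\|_n^2\le P_n\|\hat w\psi-\psi_0\|^2=O_p(1).$$

Every $g\in C^1[0,1]$ is a bounded linear functional of $\psi$. Since $\eta\sqrt n\to\infty$, the first component of $r(\hat w)$ gives $P_n[\hat wg]\to Pg$.

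Now let $\beta\in\mathbb N_0^d$ with $1\le|\beta|\le k$, and put
$$f_\epsilon=\prod_{l\le d}(U_l+\tau_nN_l)^{\beta_l}\cdot\frac1\epsilon\int_\epsilon^{2\epsilon}e^{-u|x|^2/2}\,du.$$
This is a linear functional of the coordinates $(u,\beta)$ of $\Phi(x)$, with norm at most $C_\epsilon\theta^{-|\beta|/2}$. Therefore
$$P_n[(f_\epsilon-Pf_\epsilon)(\hat wg-Pg)]=O_p\big((n\theta^{|\beta|})^{-1/2}\big)=o_p(1).$$
We have $\limsup_nP(f_\epsilon-U^\beta)^2\le C\epsilon^2$ and $\|\hat w\|_n=O_p(1)$. Letting $\epsilon\to0$ gives
$$P_n[\hat wf]\to P[w^*f]\quad\text{in probability}\tag{11}$$
for $f=U^\beta g(T)$. The bound on $\|\hat w\|_n$ extends (11) to the closed linear span of these functions in $L^2(P_{U,T})$. ∎

**Proof of Theorem 1, part 1.** Let $q=q_T(U)$ be as in Lemma 2(a), or $q=w^*$ if $k=\infty$. In either case $w_k=q_+$, and (11) applies to $\kappa q$. Since $\hat w\ge0$,
$$P_n[\kappa w_k(\hat w-w_k)]\ge P_n[\kappa q(\hat w-w_k)]\to P[\kappa q(w^*-w_k)]=0.$$
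The design is not resonant, so $\gamma_n=o_p(1)$ in Lemma 4. For every regular $a\in\mathcal M_k$, Lemmas 1, 4 and 6 and inequality (7) give
$$Q(w_k)+c\|\hat w-w_k\|_n^2-o_p(1)\le\frac n\rho\|r(\hat w)\|^2\le Q(a)+o_p(1).$$
For finite $k$, let $a\to w_k$ using Lemma 2(c). For $k=\infty$, take $a=w^*$. ∎

The remaining claims share one argument.

**Lemma 8.** *Suppose $\hat w\to a^\circ$, and $k$ is admissible along a subsequence. Then $Q(a^\circ)\le Q(w_k)$. The inequality is strict if that subsequence exhibits a resonance.*

*Proof.* The limit $a^\circ$ is nonnegative with mean one. Choose $\omega_n\to\infty$ so slowly that $\omega_n\|\hat w-a^\circ\|_n^2\to0$ in probability, and use it in Lemma 3. Lemma 4 and (7) give $(n/\rho)\|r(\hat w)\|^2\ge Q(a^\circ)-o_p(1)$.

By Lemma 1, the same lower bound holds for the weights of Lemmas 6 and 7. By Fatou's lemma it holds for their expectations. Hence $Q(a^\circ)\le Q(a)$ for regular $a\in\mathcal M_k$. At resonance, $Q(a^\circ)\le Q(a)-c_1$ for all such $a$ near $w_k$. Let $a\to w_k$. ∎

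**Proof of Theorem 1, part 2.** If $\hat w\to a^\circ$, then $a^\circ\in\mathcal M_k$ by (11). Lemma 2 gives $Q(a^\circ)\ge Q(w_k)$, which contradicts Lemma 8. ∎

**Proof of Theorem 2.** Sufficiency is Theorem 1 with $k=\infty$. Conversely, suppose $\hat w\to w^*$. At a resonance, Lemma 8 with $k=\infty$ would give $Q(w^*)<Q(w^*)$, so the design is not resonant.

If $\theta\le n^{-\epsilon}$ along a subsequence for some $\epsilon>0$, then some finite $k$ is admissible there. Lemma 8 gives $Q(w^*)\le Q(w_k)$, and Lemma 2(b) forces $w^*=w_k$. This is excluded by hypothesis. ∎

**Proof of Corollary 1.** By Theorem 1 and the assumptions on $\hat\mu$, the pseudo-outcomes differ by $o_p(1)$ in $\|\cdot\|_n$ from the i.i.d. variables
$$w_k(U_i,T_i)\{Y_i-\bar\mu(U_i,T_i)\}+\int\bar\mu(u,T_i)\,dP_U(u).$$
Given $T_i$, these have mean $\varphi(T_i)+b_k(T_i)$ and bounded variance. Least squares is a contraction in $\|\cdot\|_n$, and the projected noise has expected squared norm $O(K_n/n)$. The approximation error tends to zero, because continuous functions are dense in $L^2(P_T)$ and the splines approximate them uniformly. ∎
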